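# Kernel density estimation for circular data: unbounded kernels and the cost of bandwidth selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the kernel of a Parzen–Rosenblatt type estimator for circular data affects the accuracy with which its bandwidth can be selected. We consider symmetric, compactly supported probability kernels whose Fourier transform $\varphi$ is $O(t^{-\nu})$ for some $\nu>1/2$, and put $G(x)=(1-\varphi(1/x))^2$. The regret of a selector is the expected excess of the mean integrated squared error (MISE) at the selected bandwidth over its minimum. Over the densities bounded by a given constant, the minimax regret is $o(n^{-1/2})$ if and only if $G$ is convex. It is of order $n^{-1}$ if and only if, in addition, $\inf xG''(x)/|G'(x)|>0$. No bounded kernel meets either condition, but some explicit kernels with a pole at the origin meet both. For these, the MISE has a unique minimiser for every square integrable density and every sample size, and the cross-validation bandwidth is consistent in relative terms for every bounded non-uniform density. With a bounded kernel of our class, no selector is consistent for all continuous densities. The price of convexity is an asymptotic efficiency below $0.935$.

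KEYWORDS: Circular data; Kernel density estimation; Bandwidth selection; Unbounded kernels; Oracle inequality; Minimax regret.

AMS 2010 SUBJECT CLASSIFICATIONS: 62G07, 62G20, 62C20

## 1 Introduction

Let $X_1,\dots,X_n\in[0,2\pi[$ be independent angles with common density $f$, viewed as a periodic function. For a bandwidth $h\in\,]0,\pi]$, the Parzen–Rosenblatt type estimator of Tenreiro (2022) is

$$\check f_K(\theta;h)=\frac1n\sum_{i=1}^nK_h(\theta-X_i),\tag{1}$$

where $K_h$ is the $2\pi$-periodic function equal to $K(\theta/h)/h$ on $[-\pi,\pi[$. Throughout this paper the kernel satisfies the conditions

(K.1) $K$ is a symmetric probability density vanishing outside $[-1,1]$;

(K.2) $\varphi(t):=\int K(x)\cos(tx)\,dx=O(t^{-\nu})$, as $t\to+\infty$, for some $\nu>1/2$.

The uniform, parabolic, biweight and triweight kernels are examples. We write $R=\int K^2$, which is finite by (K.2), and $\mu_2=\int x^2K(x)dx$. The errors of (1) are

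$$\mathrm{ISE}(f;h,n)=\int_0^{2\pi}\{\check f_K(\theta;h)-f(\theta)\}^2d\theta,\qquad \mathrm{MISE}(f;h,n)=\mathrm E\,\mathrm{ISE}(f;h,n).$$

Tenreiro (2022) studies (1) within a class of delta sequence estimators that are consistent for all continuous densities. His Fourier series-based bandwidth selector is proved consistent for non-uniform densities with more than two derivatives, and he finds that the choice among the usual kernels has little effect on the MISE. His delta sequences need only be square integrable, but his kernels are all bounded. This suggests a question. Does the kernel determine how well the bandwidth can be selected, and do the unbounded delta sequences offer anything that the bounded ones do not?

For linear data, Stone (1984) proved that least-squares cross-validation asymptotically attains the minimal ISE, in ratio, for every bounded density. The finer results of Hall and Marron (1987), an excess error of order $n^{-1}$ and a rate for the bandwidth itself, concern a fixed smooth density. Van Es (1992) treats densities with jumps or kinks. Oracle inequalities that need no smoothness, such as those of Dalelane (2005) and Lacour, Massart, and Rivoirard (2017), have a leading factor larger than one. For ordered smoothers in Gaussian regression, Kneip (1994) obtained for selection a remainder that grows with the oracle risk. Bellec and Yang (2020) reduced it to the parametric order by taking a convex combination of smoothers instead of selecting one.

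A minimiser of the exact MISE exists under mild conditions (Chacón, Montanero, Nogales, and Pérez 2007; Tenreiro 2024, for circular data), but there may be several local minima (Marron and Wand 1992). Savchuk, Hart, and Sheather (2010) showed that, for smooth densities, inefficient auxiliary kernels can improve cross-validation. That a lack of convexity slows down selection is a familiar idea in learning theory (Lee, Bartlett, and Williamson 1998).

This work has two aims. The first is to characterise, under (K.1) and (K.2), the kernels for which a single selected bandwidth can come within $O(n^{-1})$ of the minimal MISE, uniformly over the densities with a given bound. Such kernels exist, all of them are unbounded, and ordinary cross-validation achieves this rate with them. The second aim is to show that these kernels allow the optimal bandwidth to be estimated consistently for every bounded non-uniform density, which is impossible with the bounded kernels of our class. We know of no earlier result of either kind.

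In Section 2 we divide the kernels into three types and give examples. Section 3 contains the oracle inequalities and the minimax results. In Section 4 we study relative errors and modify the Fourier series-based selector. Conclusions are drawn in Section 5, and the proofs are collected in Section 6.

## 2 Exact MISE and convexity

### 2.1 Three types of kernels

Put $c_k=\mathrm Ee^{ikX_1}$ and $q_k=|c_k|^2$, and define

$$\psi(x)=\varphi(1/x),\qquad G(x)=(1-\psi(x))^2,\qquad x>0,$$

with $\psi(0)=0$ and $G(0)=1$. For square integrable $f$ and $u=1/h$, Parseval's identity gives

$$\mathrm{MISE}(f;1/u,n)=\frac{Ru}{n}-\frac1{2\pi n}+\frac1\pi\sum_{k=1}^\infty q_k\Big\{G(u/k)-\frac1n\psi(u/k)^2\Big\}.\tag{2}$$

The function $G$ is continuous and positive on $[0,\infty[$ and analytic on $]0,\infty[$. Moreover,

$$G(x)\le\frac{\mu_2^2}{4x^4},\qquad G(x)=\frac{\mu_2^2}{4x^4}+O(x^{-6}),\qquad x>0.\tag{3}$$

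The classical asymptotic theory uses only (3). Our results depend on the whole graph of $G$. If $G$ is convex, then $G'<0$ and we set

$$\kappa=\inf_{x>0}\frac{xG''(x)}{|G'(x)|}.$$

We say that $K$ is of *type I* if $G$ is convex and $\kappa>0$, of *type II* if $G$ is convex and $\kappa=0$, and of *type III* if $G$ is not convex. The efficiency of $K$ relative to the parabolic kernel is $\mathrm{eff}(K)=3/(5\sqrt{5\mu_2}\,R)$.

**Theorem 1.** *Under assumptions (K.1) and (K.2), we have:*

*a) If $G$ is convex, then $\varphi(t)\ge c/t$ for $t\ge1$ and some $c>0$, and $K$ is unbounded. Hence every bounded kernel is of type III.*

*b) If $\psi$ is concave, then $G$ is convex. In this case, for every square integrable $f$ and every $n$, the MISE is a convex function of $1/h$ and has exactly one minimiser in $]0,\pi]$.*

*c) If $G$ is convex, then $\mathrm{eff}(K)<0.935$.*

### 2.2 A family of examples

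For $\beta>1/2$ and $0<|x|\le1$, let

$$K_{(\beta)}(x)=\frac{3\beta}{2}\,|x|^{\beta-1}\int_{|x|}^1z^{-\beta}(1-z)^2dz.\tag{4}$$

This is the density of $V^{1/\beta}Z$, where $V$ is uniform on $[0,1]$ and $Z$ is independent of $V$ with density $\frac32(1-|z|)^2$ on $[-1,1]$. Such mixtures go back to Olshen and Savage (1970). At the origin, $K_{(\beta)}$ is bounded if $\beta>1$, grows logarithmically if $\beta=1$, and grows like $|x|^{\beta-1}$ if $\beta<1$.

**Theorem 2.** *The kernel $K_{(\beta)}$ satisfies (K.1) and (K.2). It is of type I if $1/2<\beta<1$, of type II if $\beta=1$, and of type III if $\beta>1$. For $\beta\le1$, $\psi$ is concave.*

As $h\to0$, all these kernels yield delta sequences satisfying conditions (Δ.1)–(Δ.5) of Tenreiro (2022). By his Theorem 3, they keep the MISE rate $n^{-4/5}$ for smooth densities. Direct integration gives

$$\mu_2=\frac{\beta}{10(\beta+2)},\qquad R=\frac{9\beta^2}{2\beta-1}\Big\{\frac1{3\beta}-\frac1{6(\beta+1)}+\frac1{30(\beta+2)}\Big\}.$$

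The efficiencies for $\beta=2$, $1$ and $0.9$ are therefore $0.837$, $0.625$ and $0.568$.

## 3 Oracle inequalities and minimax regret

Fix $B>1/(2\pi)$, and let $\mathcal F_B$ be the set of circular densities bounded by $B$. A selector is any measurable function $\hat h$ of the sample with values in $]0,\pi]$. The minimax regret of $K$ is

$$\mathcal R_n=\inf_{\hat h}\sup_{f\in\mathcal F_B}\mathrm E\Big\{\mathrm{MISE}(f;\hat h,n)-\min_{0<h\le\pi}\mathrm{MISE}(f;h,n)\Big\},$$

where $\mathrm{MISE}(f;\hat h,n)$ is the function (2) evaluated at the random bandwidth.

The upper bounds are attained by least-squares cross-validation, introduced for directional data by Hall, Watson, and Cabrera (1987). For $n\ge2$, let $\hat h_{\rm CV}$ be a measurable minimiser over $[n^{-2},\pi]$ of

$$\mathrm{CV}(h)=\int_0^{2\pi}\check f_K(\theta;h)^2d\theta-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

When $G$ is convex, $K$ has a version that is continuous outside the origin (see Section 6), and we use that version. The criterion is then almost surely finite and continuous.

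**Theorem 3.** *Let $K$ satisfy (K.1) and (K.2) and be of type I. There is a constant $C$, depending only on $K$ and $B$, such that for all $f\in\mathcal F_B$ and $n\ge2$,*

$$\mathrm E\,\mathrm{MISE}(f;\hat h_{\rm CV},n)\le\min_{0<h\le\pi}\mathrm{MISE}(f;h,n)+\frac Cn$$

*and*

$$\mathrm E\,\mathrm{ISE}(f;\hat h_{\rm CV},n)\le\mathrm E\inf_{0<h\le\pi}\mathrm{ISE}(f;h,n)+\frac Cn.$$

The second inequality compares cross-validation with the best bandwidth for the observed sample. Neither inequality requires smoothness, and both cover the uniform distribution. The next result shows that the condition on the kernel is necessary for the first one, whatever selector is used.

**Theorem 4.** *Under assumptions (K.1) and (K.2), we have, as $n\to+\infty$:*

*a) If $K$ is of type I, then $\mathcal R_n\asymp n^{-1}$.*

*b) If $K$ is of type II, then $n\mathcal R_n\to+\infty$ and $n^{1/2}\mathcal R_n\to0$. For $K=K_{(1)}$, $\mathcal R_n\asymp n^{-2/3}$.*

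*c) If $K$ is of type III, in particular if it is bounded, then $\liminf n^{1/2}\mathcal R_n>0$.*

*The upper bounds are attained by $\hat h_{\rm CV}$. For types II and III, the relation $n\mathcal R_n\to+\infty$ remains true when $\mathcal F_B$ is replaced by any neighbourhood of the uniform density in $C^\ell$, for any $\ell\in\mathbb N$.*

Within the family (4), the regret thus drops from at least the order $n^{-1/2}$ to $n^{-2/3}$, and then to $n^{-1}$, as $\beta$ decreases through one. The last assertion shows that restricting attention to a smooth neighbourhood of the uniform density does not restore the rate $n^{-1}$ for the usual kernels.

## 4 Relative errors and a safeguarded plug-in selector

We now turn to the bandwidth itself. Let $\mathcal H_n(f)$ be the set of minimisers of the MISE in $]0,\pi]$.

**Theorem 5.** *Assume (K.1) and (K.2).*

*a) Let $K$ be of type I. There is a constant $C$, depending only on $K$ and $B$, such that for all $f\in\mathcal F_B$, $n\ge2$ and $h_n\in\mathcal H_n(f)$,*

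$$\mathrm E\min\{1,\log^2(\hat h_{\rm CV}/h_n)\}\le Ch_n.$$

*For every bounded non-uniform density, $h_n\to0$ and $\hat h_{\rm CV}/h_n-1=O_p(h_n^{1/2})$.*

*b) Let $K$ be of type III. There is $\eta>0$ with the following property. For every sequence of selectors $(\hat h_n)$ there is a continuous, positive, non-uniform density $f$ such that*

$$\mathrm P\big(|\log(\hat h_n/h)|>\eta\ \text{ for all }h\in\mathcal H_n(f)\big)>1/3$$

*for infinitely many $n$.*

For smooth densities, part a) gives the familiar rate $n^{-1/10}$, which plug-in rules improve upon. The two advantages can be combined. Put $\hat c_k=n^{-1}\sum_je^{ikX_j}$ and $\theta_2=\int_0^{2\pi}f''(\theta)^2d\theta$. The asymptotic optimal bandwidth and its Fourier series-based estimator are

$$h^*=\Big(\frac R{n\mu_2^2\theta_2}\Big)^{1/5},\qquad\hat h_{\rm FO}=\Big(\frac R{n\mu_2^2\hat\theta_2}\Big)^{1/5},\qquad\hat\theta_2=\frac1\pi\sum_{k=1}^{\hat m}k^4|\hat c_k|^2,$$

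where $\hat m\ge1$ may depend on the data. Consider the condition

(S) $f$ is non-uniform and has Hölder smoothness $\alpha>9/2$ on the circle, and $\mathrm P(C_1n^{\xi_1}\le\hat m\le C_2n^{\xi_2})\to1$ for some $C_1,C_2>0$ and $1/(4(\alpha-2))<\xi_1\le\xi_2<1/10$.

Under (S), Tenreiro (2022, Theorem 7c) shows that

$$\sqrt n\Big(\frac{\hat h_{\rm FO}}{h^*}-1\Big)\xrightarrow{d}N\Big(0,\frac4{25}\Big\{\frac{\mathrm Ef^{(4)}(X_1)^2}{\mathrm E^2f^{(4)}(X_1)}-1\Big\}\Big).\tag{5}$$

The ratio in (5) does not involve the kernel, so this also holds for unbounded $K$. With $w=\hat h_{\rm CV}^{1/3}$, let $\tilde h$ be the point of $[\hat h_{\rm CV}e^{-w},\min(\pi,\hat h_{\rm CV}e^{w})]$ nearest to $\hat h_{\rm FO}$.

**Theorem 6.** *Let $K$ satisfy (K.1) and (K.2) and be of type I. For every bounded non-uniform density and $h_n\in\mathcal H_n(f)$, we have $\tilde h/h_n-1=O_p(h_n^{1/3})$. Under (S), $\mathrm P(\tilde h=\hat h_{\rm FO})\to1$, so that $\tilde h$ satisfies (5).*

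## 5 Conclusions

Under (K.1) and (K.2), the kernel decides whether the bandwidth can be selected at a uniform cost of order $n^{-1}$, and only unbounded kernels allow it. This conflicts with classical efficiency: by Theorem 1c), a kernel within $6.5\%$ of the optimal efficiency is necessarily of type III.

These are results about what selection can achieve, and we do not claim that the kernels (4) are preferable in practice. They lose a constant factor at smooth densities, and their cross-validation criterion is infinite on tied data. Our lower bounds concern the MISE at the selected bandwidth, not the ISE, and we give no matching upper bound for type III. The von Mises and wrapped Cauchy estimators lie outside our assumptions. The largest efficiency available in type I, and consistency in type II, remain open.

## 6 Proofs

We work with $u=1/h\ge1/\pi$, and write $M(u)=\mathrm{MISE}(f;1/u,n)$, $a_k=a_k(u)=\psi(u/k)$ and $\hat u=1/\hat h$. Norms are taken on $[0,2\pi]$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $K$ and $B$. Let

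$$A(u)=\frac{Ru}n+\frac1\pi\sum_kq_kG(u/k).$$

For $f\in\mathcal F_B$ we have $\pi^{-1}\sum q_k\le\|f\|_2^2\le B$, and (2) gives

$$A(u)-M(u)=\frac1{2\pi n}+\frac1{\pi n}\sum_kq_ka_k^2\in[0,B/n].\tag{6}$$

**Proof of Theorem 1:** a) Let $G$ be convex. Being positive with limit zero, it is strictly decreasing, so $\psi$ increases from $0$ to $1$. Being analytic and not affine, it has a strictly increasing derivative. Concavity of $1-G$ gives $2\psi(x)\ge1-G(x)\ge x(1-G(1))$ for $x\le1$, which is the bound on $\varphi$. Thus $\varphi$ is positive and not integrable. A bounded $K$ would satisfy $\int\varphi(t)e^{-\epsilon t^2}dt\le2\pi\sup K$ for all $\epsilon>0$, a contradiction.

Note also that $\varphi$ decreases to zero. Hence $\pi^{-1}\int_0^\infty\varphi(t)\cos(tx)dt$ converges uniformly away from $x=0$, and defines the version of $K$ used in Section 3.

b) The function $1-\psi$ is positive, convex, analytic and not affine. It is therefore strictly convex, and its square $G$ is convex. Moreover,

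$$G-\psi^2/n=(1-1/n)(1-\psi)^2+(2/n)(1-\psi)-1/n.$$

By (2), $M$ is strictly convex if $f$ is not uniform, and affine and increasing otherwise. In both cases it tends to infinity, so it has one minimiser.

c) Convexity of $G$ and efficiency are scale invariant, so we may take $\mu_2=1$. Then $\varphi(t)\ge1-t^2/2$. With $t_0=(4/5)^{1/4}$ we get $G(1/t_0)\le1/5$. Convexity then gives $G(1/t)\le1-4t_0/(5t)$ for $t\ge t_0$. Therefore

$$\pi R=\int_0^\infty\varphi^2\ge\int_0^{t_0}\Big(1-\frac{t^2}2\Big)^2dt+\frac{4t_0}5\int_0^{4/5}\frac{dy}{(1+\sqrt{1-y})^2}>0.902.$$

It follows that $\mathrm{eff}(K)<3\pi/(5\sqrt5\times0.902)<0.935$. ■

**Proof of Theorem 2:** The characteristic function of $Z$ is $\varphi_0(t)=6(t-\sin t)/t^3$, and

$$\varphi_0'(t)=-6t^{-4}\{t(2+\cos t)-3\sin t\}.$$

This is negative for $t>0$, because $t-3\sin t/(2+\cos t)$ has derivative $(1-\cos t)^2/(2+\cos t)^2$. Also $|\varphi_0'(t)|\le Ct^{-3}$. We have

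$$\varphi(t)=\beta t^{-\beta}\int_0^ty^{\beta-1}\varphi_0(y)dy=O(t^{-\min(\beta,1)}),$$

which is (K.2). Differentiating and integrating by parts, we get

$$x^{1-\beta}\psi'(x)=\beta\int_0^{1/x}y^\beta|\varphi_0'(y)|\,dy.$$

The right-hand side is positive and decreasing in $x$. Hence $x^{1-\beta}|G'(x)|=2(1-\psi(x))x^{1-\beta}\psi'(x)$ is decreasing too. For $\beta\le1$, this shows that $\psi$ is concave and that $\kappa\ge1-\beta$. For $\beta>1$ the kernel is bounded, and Theorem 1a) applies.

For $\beta=1$, $\psi'$ has a finite positive limit at zero, and $\psi''(x)=-x^{-3}|\varphi_0'(1/x)|$ is bounded. Since $G''=2\psi'^2-2(1-\psi)\psi''$, we obtain

$$c\le|G'|\le C\ \text{ on }]0,1],\qquad G'^2/2\le G''\le C\ \text{ on }]0,\infty[.\tag{7}$$

In particular $\kappa=0$. ■

In the next two lemmas $G$ is convex and $f\in\mathcal F_B$. We first note that

$$0\le x\psi'(x)\le C\psi(x)(1-\psi(x)),\qquad x>0.\tag{8}$$

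For $x\le1$, this follows from $x|G'(x)|\le1-G(x)\le2\psi(x)$ and $1-\psi(x)\ge1-\psi(1)$. For $x\ge1$, it follows from $\psi(x)\ge\psi(1)$ and $t|\varphi'(t)|\le\mu_2t^2\le C(1-\varphi(t))$ for $t\le1$.

The function $A$ is convex, with $A'(u)=R/n-b(u)$, where

$$b(u)=\frac1\pi\sum_k\frac{q_k}k|G'(u/k)|=\frac2\pi\sum_kq_k(1-a_k)a_k'\le\frac Cu.$$

Let $u^*$ minimise $A$ on $[1/\pi,\infty[$. Then $u^*\le Cn$ and $b(u^*)\le R/n$, and the latter is an equality if $u^*>1/\pi$. Put

$$D(u)=A(u)-A(u^*),\qquad S(u)=\max\{R/n,b(u)\},\qquad\tau(u)=|A'(u)|/S(u).$$

Observe that $\tau(u)\le1/2$ if and only if $R/(2n)\le b(u)\le2R/n$.

Fix $p>2$ whose conjugate exponent $p'$ satisfies $\nu p'>1$. By (8), $a_k'\le Ca_k(1-a_k)/u$. As $\varphi$ is decreasing, it follows that

$$\sum_kq_ka_k'^2\le\frac{CS(u)}u,\qquad\sum_ka_k'^{\,r}\le Cu^{1-r}\int_0^\infty\varphi^r\le Cu^{1-r},\quad r\in\{p',2\}.\tag{9}$$

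**Lemma 1.** *Let $\Delta(u)$ denote either $\mathrm{CV}(1/u)+\|f\|_2^2-M(u)$ or $\mathrm{ISE}(f;1/u,n)-M(u)$. Almost surely $\Delta(v)-\Delta(u)=\int_u^v\dot\Delta$ for all $u,v$, where*

$$\mathrm E|\dot\Delta(u)|^p\le C\Big(\frac{S(u)}{nu}\Big)^{p/2},\qquad1/\pi\le u\le n^2.$$

**Proof:** With $Z_{jk}=e^{ikX_j}-c_k$, put

$$Y_k=\frac1n\sum_j\mathrm{Re}(\bar c_kZ_{jk}),\qquad U_k=\frac1{n(n-1)}\sum_{j\ne l}\mathrm{Re}(Z_{jk}\bar Z_{lk}).$$

The average of $\cos k(X_j-X_l)$ over $j\ne l$ equals $q_k+2Y_k+U_k$. Expanding in Fourier series, we find that the two versions of $\pi\Delta$ are, in $L_2(\mathrm P)$,

$$\sum_k\{(1-\tfrac1n)a_k^2-2a_k\}(2Y_k+U_k)\quad\text{and}\quad\sum_k\{(1-\tfrac1n)a_k^2(2Y_k+U_k)-2a_kY_k\}.$$

Termwise differentiation in $u$ gives

$$\dot\Delta=\sum_k(v_kY_k+w_kU_k),\qquad|v_k|+|w_k|\le Ca_k',$$

with deterministic coefficients. By (8) and dominated convergence, the coefficient sequences of $\Delta$ are continuously differentiable in $\ell_2$. So $\dot\Delta$ is a continuous mean square derivative. The integral identity then holds almost surely for each pair $u,v$, and simultaneously for all pairs because both sides are continuous.

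We use two moment inequalities. For independent, identically distributed centred variables,

$$\mathrm E\Big|\sum_j\zeta_j\Big|^p\le C_p\{(n\mathrm E\zeta_1^2)^{p/2}+n\mathrm E|\zeta_1|^p\}$$

(Rosenthal 1970). For symmetric $H$ with $\mathrm EH(x,X_1)=0$ for all $x$,

$$\mathrm E\Big|\sum_{j\ne l}H(X_j,X_l)\Big|^p\le C_p\Big\{n^p\sup_x\big(\mathrm EH(x,X_1)^2\big)^{p/2}+n^2\mathrm E|H(X_1,X_2)|^p\Big\}$$

(Giné, Latała, and Zinn 2000, Proposition 2.1, eq. 2.18 and Section 2.5).

The sum $\sum v_kY_k$ is the centred sample mean of $\chi(\theta)=\sum v_k\mathrm{Re}(\bar c_ke^{ik\theta})$. By (9), $\mathrm E\chi(X_1)^2\le B\|\chi\|_2^2\le CS/u$. By (9) and the Cauchy–Schwarz inequality, $\|\chi\|_\infty\le Cu^{-1/2}$. Hence

$$\mathrm E\Big|\sum v_kY_k\Big|^p\le C\Big(\frac S{nu}\Big)^{p/2}\{1+(nS)^{1-p/2}\},$$

and $nS\ge R$.

The sum $\sum w_kU_k$ is the $U$-statistic whose kernel $H$ is the doubly centred version of $W(x-y)$, where $W(y)=\sum w_k\cos ky$. By (9) and the Hausdorff–Young inequality,

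$$\sup_x\mathrm EH(x,X_1)^2\le C\|W\|_2^2\le C/u,\qquad\mathrm E|H|^p\le C\|W\|_p^p\le C\Big(\sum|w_k|^{p'}\Big)^{p/p'}\le C/u.$$

Its $p$-th absolute moment is thus at most $C\{(n^2u)^{-p/2}+n^{2-2p}u^{-1}\}$. The first term dominates when $u\le n^2$, and $n^{-2}\le S/(Rn)$. ■

**Lemma 2.** *Let*

$$J=\int_{\{1/\pi\le u\le n^2,\ \tau(u)\le1/2\}}u^{-1/2}\min\{1,(\sqrt u\,\tau(u))^{1-p}\}\,du.$$

*For $n\ge2$, the expectations of $D(1/\hat h_{\rm CV})$, of $M(1/\hat h_{\rm CV})-\min M$ and of $\mathrm{ISE}(f;\hat h_{\rm CV},n)-\inf_h\mathrm{ISE}(f;h,n)$ are at most $C(1+J)/n$.*

**Proof:** All three quantities are at most $Rn^2+B$, so we may assume that $n$ is large. In particular, $u^*\le n^2$. For the two processes $\Delta_1,\Delta_2$ of Lemma 1, put

$$\Xi_i=\int_{1/\pi}^{n^2}\big(|\dot\Delta_i(u)|-\tfrac12|A'(u)|\big)_+du.$$

By convexity, $D(u)$ is the integral of $|A'|$ between $u^*$ and $u$. Therefore

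$$|\Delta_i(u)-\Delta_i(u^*)|\le\tfrac12D(u)+\Xi_i,\qquad1/\pi\le u\le n^2.\tag{10}$$

We bound $\mathrm E\,\Xi_i$ using Lemma 1 and the inequality $(x-y)_+\le\min(x,x^py^{1-p})$ for $x,y\ge0$. Where $\tau>1/2$, the expected integrand is at most $C(nu)^{-p/2}S^{1-p/2}\le Cn^{-1}u^{-p/2}$, which is integrable. Where $\tau\le1/2$, we have $R\le nS\le2R$, and the expected integrand is at most $C/n$ times the integrand of $J$. Hence $\mathrm E\,\Xi_i\le C(1+J)/n$.

Let $\hat u=1/\hat h_{\rm CV}$. From $\mathrm{CV}(1/\hat u)\le\mathrm{CV}(1/u^*)$, (6) and (10), we get $D(\hat u)\le2\Xi_1+2B/n$. Also $M(\hat u)-\min M\le D(\hat u)+B/n$. For $u\le n^2$, (6) and (10) give

$$\mathrm{ISE}(f;1/\hat u,n)-\mathrm{ISE}(f;1/u,n)\le\tfrac32D(\hat u)+2\Xi_2+B/n.$$

For $u>n^2$, nonnegativity of $K$ gives $\|\check f_K\|_2^2\ge Ru/n>Rn$. For large $n$ the ISE at such $u$ exceeds $R/\pi+B$, which bounds the ISE at $u=1/\pi$. So these values do not affect the infimum. ■

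**Proof of Theorem 3:** As $x^\kappa|G'(x)|$ is nonincreasing, so is $u^\kappa b(u)$. Thus $b(u)\le(u^*/u)^\kappa R/n$ for $u>u^*$, and the reverse inequality holds for $1/\pi\le u<u^*$. In both cases

$$\tau(u)\ge1-\exp\{-\kappa|\log(u/u^*)|\}.\tag{11}$$

On the set $\{\tau\le1/2\}$ we therefore have $c\le u/u^*\le C$ and $\tau(u)\ge c|u-u^*|/u^*$. The substitution $y=(u-u^*)/\sqrt{u^*}$ gives

$$J\le C\int_{-\infty}^\infty\min(1,|y|^{1-p})\,dy<\infty.$$

The result follows from Lemma 2. ■

For the lower bounds, let $\delta_0=\min(1/2,2\pi B-1)$. A density $(1+g)/(2\pi)$ with $|g|\le\delta_0$ belongs to $\mathcal F_B$ and is at least $1/(4\pi)$. Recall that the total variation distance is at most half the square root of the $\chi^2$ divergence. The next lemma uses perturbations with random signs, a standard device employed for bandwidth selection by Hall and Marron (1991).

**Lemma 3.** *Let $G$ be convex and $\gamma=|G'(3/2)|/(48\pi R)$. Let $N,k$ be positive integers with $\epsilon:=\gamma N^{-1/2}\le1/4$, let $0<d\le N/2$, and put*

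$$r^2=\frac{(1-2\epsilon)\pi Rk}{n|G'(N/k)|},\qquad\rho^2=\frac1{4n\sqrt N}.$$

*Suppose that $2r+2N\rho\le\delta_0$ and*

$$\Big|\frac{G'((N\pm d)/k)}{G'(N/k)}-1\Big|\le\epsilon.\tag{12}$$

*Then $4n\mathcal R_n\ge R\epsilon d-(r^2+N\rho^2)/\pi$.*

**Proof:** Take a set $T$ of $N$ integers in $[N+1,2N+1]$ that does not contain $k$. For $\omega\in\{-1,1\}^T$, let

$$f_0=\frac{1+2r\cos k\theta}{2\pi},\qquad f_\omega=f_0+g_\omega,\qquad g_\omega=\frac\rho\pi\sum_{j\in T}\omega_j\cos j\theta.$$

Under $f_0$ and for $u\ge N-d$, (12) gives

$$A'(u)\ge\frac Rn\{1-(1-2\epsilon)(1+\epsilon)\}\ge\frac{R\epsilon}n.$$

For $u\le N+d$, the perturbation $g_\omega$ adds at least $\rho^2|G'(3/2)|/(3\pi)=4R\epsilon/n$ to $b(u)$. So under $f_\omega$ and for such $u$,

$$A'(u)\le\frac Rn\{1-(1-2\epsilon)(1-\epsilon)-4\epsilon\}\le-\frac{R\epsilon}n.$$

By (6), the excess MISE is at least $\{R\epsilon d-(r^2+N\rho^2)/\pi\}/n$ under $f_0$ when $\hat u\ge N$, and under $f_\omega$ when $\hat u<N$.

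Let $\bar{\mathrm P}$ be the uniform mixture of the laws of the sample under the $f_\omega$. With $\omega,\omega'$ independent and uniform,

$$1+\chi^2(\bar{\mathrm P},\mathrm P_0)=\mathrm E\Big(1+\int\frac{g_\omega g_{\omega'}}{f_0}\Big)^n\le\mathrm E\exp\Big(\sum_{j\in T}\omega_j't_j\Big),\qquad t_j=\frac{n\rho}\pi\int\frac{g_\omega}{f_0}\cos j\theta\,d\theta.$$

Bessel's inequality gives $\sum t_j^2\le16n^2\rho^4N=1$. Since $\cosh t\le e^{t^2/2}$, the last expectation is at most $e^{1/2}$. Hence $\mathrm P_0(\hat u\ge N)+\bar{\mathrm P}(\hat u<N)\ge1/2$, and the lemma follows. ■

**Proof of Theorem 4:** *Upper bounds.* Type I is covered by Theorem 3. For type II, we show that $J=o(\sqrt n)$ uniformly over $\mathcal F_B$. Fix $\delta>0$ and $\lambda>1$. If $\tau(u)\le1/2$ and $u\ge\delta n$, then $u\le Cn$ and

$$\sum_kq_k\frac uk|G'(u/k)|=\pi ub(u)\ge\pi R\delta/2.$$

By (8), $x|G'(x)|$ tends to zero at $0$ and at $\infty$. So at least half of this sum comes from terms with $u/k$ in a compact subset of $]0,\infty[$ that depends only on $\delta,K,B$. Since $|G'|$ is strictly decreasing, there is $\zeta=\zeta(\delta,\lambda,K,B)>0$ such that $b(\lambda u)\le(1-\zeta)b(u)$.

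Choose $\eta\in\,]0,1/2[$ with $(1-\eta)^2>1-\zeta$. The values of $b$ at any two points where $\tau<\eta$ have ratio greater than $(1-\eta)^2$. Therefore the set $\{u\ge\delta n:\tau(u)<\eta\}$ lies in an interval $[u_1,\lambda u_1]$ with $u_1\le Cn$. Splitting $J$ over $\{u<\delta n\}$, this set and $\{\tau\ge\eta\}$, we get

$$J\le2\sqrt{\delta n}+C(\sqrt\lambda-1)\sqrt n+C\eta^{1-p}.$$

It remains to let $n\to\infty$, and then $\delta\to0$ and $\lambda\to1$.

Now let $K=K_{(1)}$. If $f$ is uniform, then $J=0$. Otherwise (7) and the Cauchy–Schwarz inequality give

$$b(u)^2\le\frac B\pi\sum_k\frac{q_k}{k^2}G'(u/k)^2\le-2Bb'(u).$$

Thus $(1/b)'\ge1/(2B)$, and so $|1/b(u)-n/R|\ge|u-u^*|/(2B)$. Since $\tau=\min(R/n,b)\,|1/b-n/R|$, we have $\tau(u)\ge c|u-u^*|/n$ on $\{\tau\le1/2\}$. Splitting $J$ at $u=n^{2/3}$ yields

$$J\le2n^{1/3}+Cn^{-1/3}\int_{-\infty}^\infty\min\{1,(n^{-2/3}|y|)^{1-p}\}dy\le Cn^{1/3}.$$

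*Lower bounds for convex $G$.* Take $\kappa_1>\kappa$ and $x_0$ with $x_0G''(x_0)/|G'(x_0)|<\kappa_1$. Put $k=\lceil N/x_0\rceil$ and $d=\gamma\sqrt N/(2\kappa_1)$. For large $N$, the logarithm of the ratio in (12) is at most $\kappa_1|\log(1\pm d/N)|\sim\epsilon/2$ in absolute value, so (12) holds. Fixing such an $N$ and letting $n\to\infty$ in Lemma 3, we get

$$\liminf n\mathcal R_n\ge R\gamma^2/(8\kappa_1).$$

This is positive for type I, and arbitrarily large for type II.

For $K_{(1)}$, take $k=\lfloor c_1n\rfloor$, $N=\lfloor c_1n^{2/3}\rfloor$ and $d=c_2k/\sqrt N$. By (7), $r^2\le Cc_1$ and the left-hand side of (12) is at most $Cc_2/\sqrt N$. Also $N\rho\le c_1^{3/4}/2$ and $d/N\to c_2c_1^{-1/2}$. Lemma 3 therefore applies when first $c_1$ and then $c_2$ are chosen small. It gives $n\mathcal R_n\ge cn^{1/3}$ for large $n$.

*Lower bound for type III.* Let $G^*$ be the greatest convex minorant of $G$ on $[0,\infty[$. It is positive, because $G$ is bounded away from zero on compact sets. It tends to zero, and is therefore strictly decreasing. Choose $x_0>0$ with $G(x_0)>G^*(x_0)$, and let $-s<0$ be the slope of a supporting line of $G^*$ at $x_0$. Then $G(x)+sx$ attains its global minimum $\mu$ at two points $0\le x_1<x_0<x_2$.

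For $k_0\le k\le c_0n$, with $k_0$ large and $c_0$ small, put

$$\epsilon^2=\frac s{16\pi Rk},\qquad r_\pm^2=\frac{\pi Rk}{ns}(1\pm\epsilon),\qquad f_\pm=\frac{1+2r_\pm\cos k\theta}{2\pi}.$$

We choose $c_0$ so that $2r_+\le\delta_0$. The corresponding functions $A$ are

$$A_\pm(kx)=\frac{Rk}{ns}\{sx+(1\pm\epsilon)G(x)\}.$$

For every $u$ we have $A_+(u)+A_-(u)\ge2Rk\mu/(ns)$. Since $G(x_1)-G(x_2)=s(x_2-x_1)$, we also have

$$A_+(kx_2)+A_-(kx_1)=\frac{2Rk\mu}{ns}-\frac{Rk\epsilon}n(x_2-x_1).$$

If $x_1=0$, we replace $kx_1$ by the admissible value $1/\pi$. By (K.2), this changes the last sum by $O((1+k^{1-\nu})/n)$. As $\nu>1/2$, (6) shows that for large $k_0$ the two excess MISEs add up to at least $c\sqrt k/n$ at every $u$.

On the other hand,

$$\chi^2(f_+,f_-)\le4(r_+-r_-)^2\le\frac{8\pi Rk\epsilon^2}{ns}=\frac1{2n}.$$

The two laws of the sample are thus within total variation distance $1/2$, and $\mathcal R_n\ge c\sqrt k/(4n)$. Taking $k=\lfloor c_0n\rfloor$ proves c).

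Finally, with $N$ and $k$ fixed, all the densities used above are trigonometric polynomials of bounded degree that tend to the uniform density as $n\to\infty$. They eventually belong to any given $C^\ell$ neighbourhood of it. The last assertion follows by letting $\kappa_1\to0$ for type II, and $k\to\infty$ for type III. ■

**Proof of Theorem 5:** a) Put $\Lambda(u,v)=\min\{1,\log^2(u/v)\}$. Integrating $|A'|\ge R\tau/n$ and using (11), we get

$$D(u)\ge\frac{cu^*}n\Lambda(u,u^*),\qquad D(u)\ge\frac cn(u-2u^*).\tag{13}$$

By Lemma 2 and the proof of Theorem 3, $\mathrm ED(1/\hat h_{\rm CV})\le C/n$. By (6), $D(1/h_n)\le B/n$. Hence both $\mathrm E\Lambda(1/\hat h_{\rm CV},u^*)$ and $\Lambda(1/h_n,u^*)$ are at most $C/u^*$. The second inequality in (13) and $u^*\ge1/\pi$ give $1/h_n\le Cu^*$. The stated bound follows because $\Lambda^{1/2}$ is a metric.

By dominated convergence, $\min M\le A(\sqrt n)\to0$. If some $q_k$ is positive, the squared bias is bounded away from zero for $u$ in any bounded set. So $h_n\to0$.

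b) Keep $G^*,s,x_0,x_1,x_2$ as above. Choose $\eta>0$ such that $G>G^*$ on $I=[x_0e^{-\eta},x_0e^\eta]$. The continuous densities form a complete metric space under the supremum norm. Let $O_m$ be the set of those $f$ for which, for some $n\ge m$ and $v>0$, one of the following holds:

(i) all minimisers of $M$ are smaller than $ve^{-\eta}$, and $\mathrm P(1/\hat h_n\ge v)>1/3$;

(ii) all minimisers of $M$ are larger than $ve^{\eta}$, and $\mathrm P(1/\hat h_n<v)>1/3$.

For fixed $n$, the probabilities are continuous in $f$, and so is $M$, uniformly in $u$. Also $M(u)\ge(Ru-\|f\|_2^2)/n$. Hence $O_m$ is open. The positive non-uniform densities form an open dense set. By Baire's theorem, it suffices to show that each $O_m$ is dense.

Let $f^0$ be a strictly positive trigonometric polynomial density. Such densities are dense. For large $k$, take $n=k^2$ and

$$f_z=f^0+\pi^{-1}(\pi Rz/k)^{1/2}\cos k\theta,\qquad1/(2s)\le z\le2/s.$$

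By (3) and (6), with constants that now depend on $f^0$,

$$\frac kRM(kx)=x+zG(x)+e_k(x,z),\qquad-\frac Ck\le e_k(x,z)\le\frac C{k^3x^4}.$$

Consider pairs $(z,x)$ such that $kx$ minimises $M$ under $f_z$. They remain bounded as $k\to\infty$. At each of their limit points, $x$ minimises $y\mapsto y+zG(y)$ on $[0,\infty[$, and hence $G(x)=G^*(x)$. Such a limit satisfies $x\le x_1$ if $z=1/(2s)$, and $x\ge x_2$ if $z=2/s$. For large $k$, the minimising values of $x$ therefore avoid $I$. They lie to its left when $z=1/(2s)$, and to its right when $z=2/s$.

The sets of $z$ that admit a left minimiser and a right minimiser, respectively, are closed and nonempty, and they cover the interval. So they share a point $z_0$, which is interior.

Now $(k/R)M(kx)$ is affine in $z$, with slope $G(x)-\psi(x)^2/n$. This slope is at least $G^*(x_0e^{-\eta})-o(1)$ at left minimisers, and at most $G^*(x_0e^\eta)+o(1)$ at right ones. For large $k$ it is thus strictly larger at the former. It follows that all minimisers lie to the left for $z<z_0$, and to the right for $z>z_0$.

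Under $f_{z_0}$, the event $\{1/\hat h_n\ge kx_0\}$ or its complement has probability at least $1/2$. Decreasing $z$ slightly in the first case, or increasing it in the second, gives $f_z\in O_m$ with $v=kx_0$. Since $f_z\to f^0$ uniformly as $k\to\infty$, $O_m$ is dense. ■

**Proof of Theorem 6:** The first assertion follows from Theorem 5a) and $|\log(\tilde h/\hat h_{\rm CV})|\le\hat h_{\rm CV}^{1/3}$.

Under (S) we have $\sum k^6q_k<\infty$, and constants may now depend on $f$. By (3),

$$A(u)=\frac{Ru}n+\frac{\mu_2^2\theta_2}{4u^4}+O(u^{-6}).$$

Moreover, $A(u)\ge Ru/n+cu^{-4}$ because $f$ is not uniform. Hence $u^*\asymp n^{1/5}$. As $1/h^*$ minimises the two leading terms, $D(1/h^*)=O(n^{-6/5})$. By (13),

$$\log(h^*u^*)=O(n^{-1/5}),\qquad\log(\hat h_{\rm CV}u^*)=O_p(n^{-1/10}).$$

Together with (5), this gives $\log(\hat h_{\rm FO}/\hat h_{\rm CV})=O_p(n^{-1/10})$, whereas $w$ is of exact order $n^{-1/15}$ in probability. Therefore $\mathrm P(\tilde h=\hat h_{\rm FO})\to1$. ■
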